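\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem*{theorem*}{Theorem}

\newcommand{\smucrl}{\textsc{SM-UCRL}}
\newcommand{\E}{\mathbb E}
\newcommand{\calP}{\mathcal P}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\Oh}{\mathcal O}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\wb}{\overline}
\newcommand{\pmin}{\pi_{\min}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of the Regret Bound for\\ Spectral Reinforcement Learning of POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $\wt O(DX^{3/2}\sqrt{AYRN})$ regret bound of Azizzadenesheli, Lazaric and Anandkumar for \smucrl, a spectral algorithm for partially observable Markov decision processes (POMDPs). The proof includes the estimation guarantee on which the bound rests. It needs neither mixing coefficients nor the value function of the optimistic model. The explicit form of the bound requires a correction: we show by an example that, with the published confidence radii, it holds for no absolute constant. After retuning the radii and the threshold that ends an episode, we prove it under the original assumptions and for the original estimator, with $X^{3/2}$ improved to $X^{1/2}$. For the published tuning, the same proof gives the original rate with a larger conditioning factor.
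\end{abstract}

\section{Introduction}

An agent in reinforcement learning has to collect reward while it is still finding out how its environment works. A model-based agent estimates the environment, plans in the estimated model, and repeats. A bound on its regret therefore has two parts: a bound on the estimation error, and a bound on the reward lost per unit of error.

In a Markov decision process (MDP) the first part is a matter of counting transitions, and the second is governed by the diameter \citep{jaksch}. Both become harder in a POMDP. The model has to be recovered from dependent observations of a hidden state. Moreover, a policy that sees only the current observation need not satisfy the Bellman optimality equation, from which the role of the diameter derives.

\citet{ala}, henceforth ALA, proposed the algorithm \smucrl, which combines tensor decomposition with optimism over memoryless policies. For a POMDP with $X$ states, $A$ actions, $Y$ observations, $R$ rewards and diameter $D$, their main theorem asserts that with probability $1-\delta$
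\begin{equation}\label{eq:ala}
\mathrm{Reg}_N\le C_1\frac{r_{\max}}{\wb\lambda}\,DX^{3/2}\sqrt{AYRN\log(N/\delta)} .
\end{equation}
Here $C_1$ is a numerical constant and $\wb\lambda$ is the conditioning parameter of Eq.~\eqref{eq:lambda}.

\subsection{Summary of Results}

We (i) prove ALA's estimation bounds in a sharper form, (ii) deduce the regret bound from them, and (iii) show that Eq.~\eqref{eq:ala} cannot hold unless the algorithm is retuned. The precise statements are Thm.~\ref{thm:est}, Thm.~\ref{thm:regret} and Prop.~\ref{prop:counter}.

\begin{theorem*}[Informal Result on Regret]
Under ALA's assumptions, \smucrl\ with corrected radii and stopping threshold satisfies Eq.~\eqref{eq:ala}, even with $X^{1/2}$ in place of $X^{3/2}$. With the published tuning it satisfies Eq.~\eqref{eq:ala} with $\wb\lambda^2$ in place of $\wb\lambda$, but in general not Eq.~\eqref{eq:ala} itself.
\end{theorem*}

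\paragraph{Analysis of the learning algorithm.}
ALA compare the empirical moments with their stationary values, and develop matrix concentration inequalities through mixing coefficients for this purpose. The estimator, however, never uses the first of the three factors of the moment tensor, nor its weights. We may therefore let these two depend on the sample. The empirical tensor is then a tensor of rank $X$ plus martingale noise, and mixing matters only for keeping the factors well conditioned. A single perturbation estimate then handles symmetrization, whitening, de-whitening and the change of view.

\paragraph{Analysis of the exploration--exploitation strategy.}
We use the Poisson equation of the true model only. A truncation argument of a few lines bounds the span of its solution in terms of $D$, for every policy in the class. One identity then bounds the loss of the optimistic policy. This replaces the augmented POMDP and the accounting over state--action pairs.

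\subsection{Related Work}

The algorithm, the three views and the formulas that recover the POMDP from them are due to ALA, who build on \citet{ahk} and \citet{aghkt}. Like ALA, we use the guarantee of the tensor power method as a black box. It is a statement about orthogonal tensors, reproduced as Prop.~\ref{prop:power}. We use no lemma of ALA. For an earlier perturbation analysis of whitening, see \citet{hk}.

Later work treats other algorithms and benchmarks. \citet{xiong} obtain regret $\wt O(N^{2/3})$ against belief-based policies when all transition probabilities are positive. \citet{russo} pool samples from several policies and obtain $\wt O(\sqrt N)$. Closest to our treatment of dependence is the likelihood analysis of \citet{zhang}. There too, mixing serves only to keep a sample-dependent matrix well conditioned, in their case a matrix of beliefs. We know of no other proof of a bound of the form \eqref{eq:ala}.

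Several devices below are classical. These are the passage from the Poisson equation to a martingale \citep[e.g.,][]{glynn}, the perturbation identity for stationary averages \citep{schweitzer}, and the use of travel times to bound a span. The last is usually applied to the optimal policy of an MDP \citep{jaksch}, or with the travel times of the policy being evaluated \citep[e.g.,][Lemma~D.3]{boone}.

\subsection{Paper Organization}

Sect.~\ref{s:prelim} fixes the setting. Sect.~\ref{s:est} describes the estimator and its guarantee, and Sect.~\ref{s:ucrl} the algorithm and its regret. All proofs are in the appendix.

\section{Preliminaries}\label{s:prelim}

The POMDP $M$ has $X\ge2$ states, and its $R$ rewards lie in $[0,r_{\max}]$. In state $x_t$ the agent sees $y_t\sim f_O(\cdot|x_t)$ and chooses $a_t$. Then $r_t\sim f_R(\cdot|x_t,a_t)$ and $x_{t+1}\sim f_T(\cdot|x_t,a_t)$ are drawn independently. The matrix $O\in\mathbb R^{Y\times X}$ has columns $f_O(\cdot|x)$, and $T_a$ has rows $f_T(\cdot|x,a)$. We write $\sigma_X(\cdot)$ for the $X$th singular value, and $\sigma_O=\sigma_X(O)$.

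The class $\calP$ consists of the memoryless policies with $\pi(a|y)\ge\pmin>0$ for all $a,y$. (ALA use a strict inequality; we take the closure so that maxima exist.) A policy $\pi$ induces a transition matrix $P_\pi$ on the states and a mean reward $r_\pi(x)$. The assumptions are those of ALA.

\begin{assumption}[Ergodicity]\label{a:1}
For each $\pi\in\calP$ the chain $P_\pi$ is ergodic, with stationary law $\omega_\pi>0$.
\end{assumption}
\begin{assumption}[Full Column-Rank]\label{a:2}
$\sigma_O>0$.
\end{assumption}
\begin{assumption}[Invertibility]\label{a:3}
Every $T_a$ is invertible.
\end{assumption}

The average reward is $\eta(\pi;M)=\omega_\pi r_\pi$, its maximum over $\calP$ is $\eta^+$, and $\mathrm{Reg}_N=N\eta^+-\sum_{t\le N}r_t$. The diameter is
\[
D=\max_{x,a,x',a'}\ \min_{\pi\in\calP}\ \E_\pi\big[\text{passage time from $(x,a)$ to $(x',a')$}\big]\ \ge1 .
\]
For a function $f$ on the states, the Poisson equation
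\begin{equation}\label{eq:poisson}
h-P_\pi h=f-\omega_\pi f
\end{equation}
has a solution $h$, unique up to a constant. Let $H_\pi\ge1$ be the least number that bounds $\spn(h)=\max h-\min h$ for all $f$ with values in $[0,1]$.

Throughout, $N\ge2$, $\delta\in(0,1)$ and $L=\log(N/\delta)$. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants. The symbols $\lesssim$ and $\asymp$ hide absolute constants only. We write $\Oh(u)$ for a vector, matrix or tensor of operator norm $\lesssim u$.

\section{Learning the Parameters of the POMDP}\label{s:est}

\subsection{The multi-view model}

Each step $t$ with $a_t=l$ gives a sample for action $l$. The sample consists of the indicator vectors $v_{1,t}$, $v_{2,t}$, $v_{3,t}$ of
\[
(a_{t-1},y_{t-1},r_{t-1}),\qquad (y_t,r_t),\qquad y_{t+1},
\]
with $v_{1,1}$ arbitrary. Fix $\pi\in\calP$ and consider the stationary process conditioned on $a_t=l$. Let $\omega^{(l)}$ be the law of $x_t$, let $\Omega=\diag(\omega^{(l)})$, and let $V_\nu$ have columns $\mu_{\nu,i}=\E[v_{\nu,t}\mid x_t=i,a_t=l]$. By Bayes' rule,
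\begin{equation}\label{eq:views}
\mu_{2,i}(y,r)=\rho_i\,\pi(l|y)f_O(y|i)f_R(r|i,l),\qquad \mu_{3,i}=O f_T(\cdot|i,l),
\end{equation}
where $\rho_i=1/\mathbb P(a_t=l\mid x_t=i)\ge1$. The conditioning of the problem is measured by
\[
p_l=\min_y\pi(l|y),\qquad \sigma_l=\sigma_X(V_1\Omega V_3^\top),\qquad \tau_l=\omega^{(l)}_{\min}\min_\nu\sigma_X(V_\nu)^2 .
\]
Let $\wb\omega$, $\wb\sigma$, $\wb\tau$ be the minima of $\omega^{(l)}_{\min}$, $\sigma_l$, $\tau_l$ over $l$ and $\pi\in\calP$. They are positive under Asm.~\ref{a:1}--\ref{a:3}. ALA's parameters are
\begin{equation}\label{eq:lambda}
\lambda_l=\sigma_O\,p_l^2\,\sigma_l\,\tau_l^{3/2},\qquad \wb\lambda=\sigma_O\,\pmin^2\,\wb\sigma\,\wb\tau^{3/2}.
\end{equation}
We shall use the inequalities
\begin{equation}\label{eq:easy}
\sigma_O\le1,\qquad \max\{\tau_l,\sigma_l\}\le\omega^{(l)}_{\min}\le1/X,\qquad \omega_\pi(x)\ge\wb\omega .
\end{equation}
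The bounds on $\sigma_O$ and $\tau_l$ hold because probability vectors have norm at most one. The bound on $\sigma_l$ holds because deleting one term of $\sum_i\omega^{(l)}(i)\mu_{1,i}\mu_{3,i}^\top$ leaves rank less than $X$. The last holds because $\omega_\pi$ is a mixture of the laws $\omega^{(l)}$.

\subsection{Recovery of POMDP parameters}\label{ss:alg}

We recall ALA's estimator, making explicit the usual conventions on rank truncation and symmetry. Steps 1--4 are run for each action $l$ on its $N(l)$ samples.
\begin{enumerate}
\item Let $\wh K_{\alpha\beta}$ and $\wh K_{123}$ be the averages of $v_{\alpha,t}v_{\beta,t}^\top$ and $v_{1,t}\otimes v_{2,t}\otimes v_{3,t}$. Write $\wh K_{\alpha\beta}^\dagger$ for the pseudo-inverse of a best rank-$X$ approximation of $\wh K_{\alpha\beta}$. Put $S_1=\wh K_{32}\wh K_{12}^\dagger$, $S_2=\wh K_{31}\wh K_{21}^\dagger$ and $S_3=I$.
\item Let $\wh M_2$ be the symmetric part of $S_1\wh K_{12}S_2^\top$. Put $W=\Lambda^{-1/2}Z^\top$, where $\Lambda$ and $Z$ hold its top $X$ eigenvalues and eigenvectors. Apply the robust tensor power method to the symmetrization of $(WS_1\otimes WS_2\otimes WS_3)\wh K_{123}$, obtaining pairs $(\wh\varphi_i,\wh q_i)$.
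\item Put $\wh\mu_{3,i}=\wh\varphi_iW^\dagger\wh q_i$ and $\wh\mu_{2,i}=\wh K_{21}\wh K_{31}^\dagger\wh\mu_{3,i}$.
\item Put $\wh f_R(r|i,l)=\sum_y\wh\mu_{2,i}(y,r)$. Normalize $y\mapsto\sum_r\wh\mu_{2,i}(y,r)/\pi(l|y)$ to have sum one, and call the result $\wh f_O^{(l)}(\cdot|i)$.
\item For a reference action $l^*$, let $\wh O$ have columns $\wh f_O^{(l^*)}(\cdot|i)$. Label the states of each other action by the $\ell_1$-nearest column of $\wh O$. For each action put $\wh f_T(\cdot|i,l)=\wh O^\dagger\wh\mu_{3,i}$.
\end{enumerate}

\begin{theorem}[Learning Parameters]\label{thm:est}
Let $N$ steps be divided into episodes, each using a policy in $\calP$ chosen from the past. After each episode run the estimator, taking the samples of each action $l$ from a single episode. The quantities $H_\pi,p_l,\tau_l$ below refer to the policy of that episode. With probability $1-\delta/2$, every run in which all actions satisfy
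\begin{equation}\label{eq:burn}
N(l)\ge CL\Big(\frac{H_\pi^2}{\tau_l^2}+\frac{X^2YR}{\sigma_O^2\,p_l^2\,\tau_l^3}\Big)
\end{equation}
returns estimates such that, after one relabeling of the states and for all $i,l$,
\begin{gather*}
\|\wh f_O^{(l)}(\cdot|i)-f_O(\cdot|i)\|_1\le b_l,\qquad
\|\wh f_R(\cdot|i,l)-f_R(\cdot|i,l)\|_1\le p_lb_l,\\
\|\wh f_T(\cdot|i,l)-f_T(\cdot|i,l)\|_2\le p_lb_l+b_{l^*},
\qquad\text{where}\quad b_l=\frac{C_0}{\sigma_O\,p_l\,\tau_l^{3/2}}\sqrt{\frac{YRL}{N(l)}}
\end{gather*}
and $C_0$ is an absolute constant.
\end{theorem}

\paragraph{Remark (the published intervals).}
At the confidence level used in \smucrl, ALA's radii are, up to absolute factors,
\begin{equation}\label{eq:radii}
\big(\B_O^{(l)},\B_R^{(l)},\B_T^{(l)}\big)=(C_O,\,C_R,\,C_TX)\cdot\frac1{\lambda_l}\sqrt{\frac{YRL}{N(l)}},
\end{equation}
and their $l^*$ minimizes $\B_O^{(l)}$. The common factor on the right equals $b_l/(C_0p_l\sigma_l)\ge b_l/C_0$. Hence Thm.~\ref{thm:est} validates these intervals whenever $C_O,C_R,C_T\ge2C_0$. If the chain is within $G\theta^t$ of $\omega_\pi$ in total variation after $t$ transitions, then $H_\pi\le2G/(1-\theta)$. Since also $\sigma_l\le1/X$, ALA's condition on $N(l)$ implies Eq.~\eqref{eq:burn}, up to an absolute constant and the argument of the logarithm.

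\section{Spectral UCRL}\label{s:ucrl}

\paragraph{The algorithm.}
Let $N_k(l)$ be the largest number of plays of $l$ in any one episode before episode $k$, and let $N_k^*=\max_lN_k(l)$. Both are zero for $k=1$. Episode $k$ begins by running the estimator on these samples. Let $\M_k$ be the set of POMDPs within given radii of the estimates, in the norms of Thm.~\ref{thm:est}. The episode plays
\[
\pi_k\in\arg\max_{\pi\in\calP}\ \max_{\wt M\in\M_k}\eta(\pi;\wt M)
\]
until the number of plays of some action $l$ reaches a threshold. If $\wt M$ has several stationary laws, $\eta$ refers to the best one. If the estimates are undefined or $\M_k$ is empty, any policy in $\calP$ is played. We consider two tunings.
\begin{itemize}
\item \emph{Published tuning.} The radii and $l^*$ are those of Eq.~\eqref{eq:radii}. The threshold is $\max\{1,2N_k(l)\}$.
\item \emph{Corrected tuning.} The most sampled action serves as $l^*$, the threshold is $\max\{1,2N_k^*\}$, and every radius equals
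\[
\B_k=\frac{3C_0}{\sigma_O\,\pmin\,\wb\tau^{3/2}}\sqrt{\frac{YRL}{N_k^*}} .
\]
\end{itemize}

\paragraph{Regret analysis.}
The diameter enters only through the following lemma.

\begin{lemma}[Span Bound]\label{lem:span}
For every $\pi\in\calP$ we have $H_\pi\le H:=D/(\pmin\wb\omega)$.
\end{lemma}

The lemma loses the factor $1/(\pmin\wb\omega)$ relative to $D$. The radius $\B_k$ gains the factor $\pmin\wb\sigma$ relative to the worst case of Eq.~\eqref{eq:radii}. Since $\wb\sigma\le\wb\omega$, the gain covers the loss.

\begin{theorem}[Regret Bound]\label{thm:regret}
Under Asm.~\ref{a:1}--\ref{a:3}, for every $N\ge2$ and every initial state, each of the following holds with probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] With the corrected tuning,
\[
\mathrm{Reg}_N\lesssim\frac{r_{\max}}{\wb\lambda}\,DX^{1/2}\sqrt{AYRN\log(N/\delta)} .
\]
In particular, Eq.~\eqref{eq:ala} holds with an absolute constant.
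\item[(b)] With the published tuning and absolute constants $C_O,C_R,C_T\ge2C_0$,
\[
\mathrm{Reg}_N\lesssim\frac{r_{\max}}{\pmin^2\,\wb\omega\,\wb\lambda}\,DX^{3/2}\sqrt{AYRN\log(N/\delta)} .
\]
\end{enumerate}
\end{theorem}

The denominator in (b) is at least $\wb\lambda^2$. It cannot be replaced by $\wb\lambda$.

\begin{proposition}\label{prop:counter}
Fix any positive constants $C_O,C_R,C_T,C_1$, and let $\delta=1/4$. There are a POMDP satisfying Asm.~\ref{a:1}--\ref{a:3} with $\pmin=1/4$, and a horizon $N$, for which the published tuning violates Eq.~\eqref{eq:ala} with probability at least $3/4$.
\end{proposition}

\paragraph{Remark 1 (the two changes).}
Step 5 of ALA's regret proof bounds the span of the optimistic value function by $r_{\max}D$. It does so by comparison with a policy that travels to a given hidden state and then switches, and such a policy is not in $\calP$. Prop.~\ref{prop:counter} exploits this gap, and the new radii repair it. Step 8 adds square roots of episode lengths as if the lengths grew geometrically, and the new threshold repairs that. We do not know whether the second change is necessary. With the corrected radii and $l^*$ but the published threshold, our proof gives (a) with an extra factor $\pmin^{-1/2}$.

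\paragraph{Remark 2 (computability of the radii).}
Both tunings involve unknown conditioning parameters. In (a) these can be avoided. Project each estimated distribution onto the simplex, which at most doubles its error, and play the best policy of the resulting model. Applying Eq.~\eqref{eq:sim} below to this policy and to the optimal one gives the same bound.

\section{Conclusion}

The regret bound for \smucrl\ follows from a martingale bound on the moments, one perturbation estimate, and the Poisson equation of the true model. Its explicit form holds with an absolute constant once the algorithm is retuned. We leave open the smallest valid conditioning factor for the published tuning.

\section{Table of Notation}

\begin{center}
\begin{tabular}{lll}
\toprule
Here & In ALA & Meaning\\
\midrule
$p_l$ & $\pi^{(l)}_{\min}$ & least probability of action $l$\\
$\wb\omega$ & $\wb\omega_{\min}$ & least stationary probability of a state given an action\\
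$\sigma_l,\ \wb\sigma$ & $\sigma^{(l)}_{1,3},\ \wb\sigma_{1,3}$ & conditioning of the covariance of views 1 and 3\\
$\wb\tau$ & $\wb\sigma_{1,2,3}$ & worst conditioning of the views\\
$N_k(l)$ & $N^{(k)}(l)$ & number of samples of action $l$ used in episode $k$\\
$H_\pi,\ H$ & & span bounds for the Poisson equation\\
\bottomrule
\end{tabular}
\end{center}

\appendix

\section{Organization of the Appendix}

App.~\ref{app:est} and~\ref{app:regret} prove the two theorems, using two lemmas from App.~\ref{app:conc} and~\ref{app:white}. App.~\ref{app:counter} gives the counterexample, on which nothing else depends.

We write \emph{w.h.p.} for ``with probability at least $1-\delta/(20N^3)$''. We use Azuma's inequality in Euclidean space \citep[Thm.~3.5]{pinelis}: a sum of $n$ martingale differences of norm at most $B$ has norm at least $u$ with probability at most $2\exp(-u^2/(2nB^2))$. Its norm is thus $\lesssim B\sqrt{nL}$ w.h.p. We may assume $A\le N$, since otherwise Thm.~\ref{thm:est} is vacuous and Thm.~\ref{thm:regret} is trivial.

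\section{Proof of Thm.~\ref{thm:est}}\label{app:est}

\paragraph{Step 1 (views).}
Condition on the past at the start of an episode, and imagine its policy running forever. The episode's samples for $l$ are then the first $n$ plays of $l$, for some $n\le N$. Apply Lemma~\ref{lem:moments} for every episode, action and $n$ satisfying Eq.~\eqref{eq:burn}, and Lemma~\ref{lem:white} for every call of the power method on such samples. This involves at most $7N^3$ events, which all hold with probability at least $1-\delta/2$. On them, up to a permutation of the states for each action,
\[
\|\wh\mu_{2,i}-\mu_{2,i}\|_1+\|\wh\mu_{3,i}-\mu_{3,i}\|_2\lesssim e_l:=\tau_l^{-3/2}\sqrt{YRL/N(l)} .
\]
Note that $b_l=C_0e_l/(\sigma_Op_l)$, and that Eq.~\eqref{eq:burn} gives $e_l/p_l\le c\,\sigma_O/X$.

\paragraph{Step 2 (bounds on $f_R$ and $f_O$).}
By Eq.~\eqref{eq:views}, $f_R(\cdot|i,l)$ is a marginal of $\mu_{2,i}$, so its $\ell_1$ error is $\lesssim e_l$. The vector that is normalized in step 4 of the estimator equals $\rho_if_O(\cdot|i)+u$, where $\|u\|_1\lesssim e_l/p_l$. In particular $\|u\|_1\le1/2$. Since $\rho_i\ge1$,
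\[
\|\wh f_O^{(l)}(\cdot|i)-f_O(\cdot|i)\|_1=\frac{\|u-(\mathbf 1^\top u)f_O(\cdot|i)\|_1}{\rho_i+\mathbf 1^\top u}\le4\|u\|_1\lesssim e_l/p_l .
\]
These errors are at most $\sigma_O/(4X)$, whereas distinct columns of $O$ are at distance at least $\sigma_O$. Hence the labels of all actions are matched correctly, and $\sigma_X(\wh O)\ge\sigma_O/2$.

\paragraph{Step 3 (bound on $f_T$).}
By Eq.~\eqref{eq:views},
\[
\wh f_T(\cdot|i,l)-f_T(\cdot|i,l)=\wh O^\dagger\big(\wh\mu_{3,i}-\mu_{3,i}+(O-\wh O)f_T(\cdot|i,l)\big).
\]
The last term in parentheses is a convex combination of columns of $O-\wh O$. The error is therefore $\lesssim(e_l+e_{l^*}/p_{l^*})/\sigma_O$. \qed

\section{Proof of Lemma~\ref{lem:span} and Thm.~\ref{thm:regret}}\label{app:regret}

\begin{proof}[Proof of Lemma~\ref{lem:span}]
Let $h$ solve Eq.~\eqref{eq:poisson} with $0\le f\le1$, so that $P_\pi h\ge h-1$. Fix a state $x$ and an action $a$, and put $g=(h-h(x))_+$. By Jensen's inequality, $P_\pi g-g\ge-1$ everywhere. At $x$, where $g$ vanishes,
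\[
(P_\pi g-g)(x)\ge\pmin(T_ag)(x)\ge\pmin(T_ah-h)(x).
\]
As $P_\pi g-g$ has mean zero under $\omega_\pi$, it follows that $(T_ah-h)(x)\le1/(\pmin\omega_\pi(x))\le1/(\pmin\wb\omega)$. Thus no action in any state raises $h$ by more than $1/(\pmin\wb\omega)$ in expectation. Some policy travels from a minimizer of $h$ to a maximizer in expected time at most $D$. Optional stopping gives $\spn(h)\le D/(\pmin\wb\omega)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:regret}]
Scale the rewards so that $r_{\max}=1$, and write $p=\pmin$. By Eq.~\eqref{eq:easy}, $H\ge X/p$. Set
\[
n_0=\frac{CH^2YRL}{\sigma_O^2\,p\,\wb\tau^3},\qquad
(\kappa,b)=\begin{cases}
\big(4A,\ \sqrt{YRL}/(\sigma_O\,p\,\wb\tau^{3/2})\big)&\text{in case (a)},\\[2pt]
\big(8A/p,\ X\sqrt{YRL/p}\,/\,\wb\lambda\big)&\text{in case (b)}.
\end{cases}
\]
We work on the event of Thm.~\ref{thm:est} and on at most $3N^3$ further events given by Azuma's inequality. The total failure probability is at most $\delta$.

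\paragraph{Step 1 (sample sizes).}
We claim that for every step $t\ge\kappa n_0$, lying in episode $k$, and every action $l$,
\begin{equation}\label{eq:counts}
N_k^*\ge t/\kappa,\qquad N_k(l)\ge pN_k^*/2 .
\end{equation}
In case (a), $N_k^*=2^{k-2}$ and episode $j$ has at most $A2^{j-1}$ steps, which gives the first inequality.

In case (b), mark in each episode an action with the least threshold. The successive thresholds at which a given action ends an episode at least double. So the thresholds that ended episodes $1,\dots,k-1$ sum to at most $2AN_k^*$, and marked actions are played at most $2AN_k^*+2N_k^*\le4AN_k^*$ times up to step $t$. Each step plays the marked action with conditional probability at least $p$. By Azuma's inequality there are at least $pt/2$ such plays, and again the first inequality follows.

Azuma's inequality also shows that any interval of $m\ge n_0$ steps contains at least $pm/2$ plays of each action. Applied to the episode that attains $N_k^*$, this gives the second inequality.

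In both cases the doubling limits the number of episodes to $\min\{N,1+A\log_2(2N)\}\lesssim\sqrt{ANL}$.

\paragraph{Step 2 (optimism).}
Suppose that each transition, observation and reward distribution of a model $\wt M$ is within $\ell_1$ distance $d$ of its counterpart in $M$. Let $h$ solve Eq.~\eqref{eq:poisson} in $M$ for $f=r_\pi$, and let $\wt\omega$ be any stationary law of $\pi$ in $\wt M$. Averaging Eq.~\eqref{eq:poisson} against $\wt\omega=\wt\omega\wt P_\pi$ gives
\begin{equation}\label{eq:sim}
\big|\wt\omega\,\wt r_\pi-\eta(\pi;M)\big|=\big|\wt\omega\big(\wt r_\pi-r_\pi+(\wt P_\pi-P_\pi)h\big)\big|\le2d\,(1+\spn(h)).
\end{equation}
Now let $t\ge\kappa n_0$ lie in episode $k$. By Eq.~\eqref{eq:counts}, all actions satisfy Eq.~\eqref{eq:burn}, and all radii are $\lesssim b\sqrt{\kappa/t}$. Moreover $M\in\M_k$. In case (b) this is the remark after Thm.~\ref{thm:est}, and in case (a) it holds because $p_lb_l\le\sqrt2\,\B_k/3$ and $b_{l^*}\le\B_k/3$. So every model in $\M_k$ has $d\lesssim b\sqrt{X\kappa/t}$, and the optimistic value is at least $\eta^+$. By Eq.~\eqref{eq:sim} and Lemma~\ref{lem:span},
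\begin{equation}\label{eq:gap}
\eta^+-\eta(\pi_k;M)\lesssim Hb\sqrt{X\kappa/t}.
\end{equation}

\paragraph{Step 3 (realized rewards).}
In episode $k$, with $h$ as in Step 2 for $\pi=\pi_k$,
\[
\eta(\pi_k;M)-r_t=\big[r_{\pi_k}(x_t)-r_t+P_{\pi_k}h(x_t)-h(x_{t+1})\big]+h(x_{t+1})-h(x_t).
\]
The brackets are bounded by $2H$. They are martingale differences except at the first step of an episode, where $\pi_k$ may depend on $y_t$. The other terms telescope. First steps and telescoping contribute at most $3H$ per episode. Writing $k(t)$ for the episode of step $t$, we obtain
\begin{equation}\label{eq:fluct}
\Big|\sum_{t\le N}\big(\eta(\pi_{k(t)};M)-r_t\big)\Big|\lesssim H\sqrt{ANL}.
\end{equation}

\paragraph{Step 4 (summation).}
The gaps $\eta^+-\eta(\pi_{k(t)};M)$ with $t<\kappa n_0$ sum to at most $\min\{N,\kappa n_0\}\le\sqrt{\kappa n_0N}$. We have $n_0\lesssim H^2b^2$ and $AL\le\kappa b^2$. Summing Eq.~\eqref{eq:gap} over the remaining steps and adding Eq.~\eqref{eq:fluct} therefore gives
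\[
\mathrm{Reg}_N\lesssim Hb\sqrt{X\kappa N}.
\]
Substituting $H$, $b$ and $\kappa$ yields (b). It also yields (a), because $\wb\sigma\le\wb\omega$.
\end{proof}

\section{Concentration Bound}\label{app:conc}

In this section a fixed $\pi\in\calP$ runs forever, from arbitrary $x_1$, $y_1$ and $v_{1,1}$. We fix an action $l$ and let $t_1<t_2<\cdots$ be the times at which it is played.

\begin{lemma}\label{lem:conc}
Let $z_t$ be a fixed function of $(v_{1,t},x_t,a_t,v_{2,t},v_{3,t})$ with values in a Euclidean space. Suppose that $\|z_t\|\le2$, that $z_t=0$ unless $a_t=l$, and that $z_t$ has stationary mean zero. Put $f(x)=\E[z_3\mid x_2=x]$. For each $n$, w.h.p.,
\[
\Big\|\sum_{j\le n}z_{t_j}\Big\|\lesssim B\sqrt{nL},\qquad B=1+H_\pi\max_x\|f(x)\| .
\]
\end{lemma}

\begin{proof}
Since $\omega_\pi f=0$, there is an $h$ with $h-P_\pi h=f$ that vanishes at one state. Projecting on unit vectors shows that $\|h(x)\|\le2B$ for all $x$. Let $\mathcal F_t$ be the history through $y_{t+1}$, hidden states included, and put
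\[
m_t=\E\big[z_1+\dots+z_{t+2}+h(x_{t+2})\mid\mathcal F_t\big],\qquad t\ge0.
\]
This is a martingale, because $z_{t+3}+h(x_{t+3})-h(x_{t+2})$ has mean zero given the history through $x_{t+2}$. It differs from $z_1+\dots+z_t$ by at most $6B$. Only one term of this sum can be nonzero in each interval $(t_{j-1},t_j]$, where $t_0=0$. So $m_{t\wedge t_n}$ is bounded, and by optional stopping $m_{t_0},\dots,m_{t_n}$ is a martingale with increments of norm at most $14B$. Apply Azuma's inequality.
\end{proof}

Among the first $n$ samples, let $w_i$ be the fraction with hidden state $i$, and let $\mu'_{1,i}$ be the average first view of those samples. Put $\mu'_{2,i}=\mu_{2,i}$ and $\mu'_{3,i}=\mu_{3,i}$. Let $F_\nu$ be the matrix with columns $\sqrt{w_i}\,\mu'_{\nu,i}$. Its Frobenius norm is at most one.

\begin{lemma}[Moments]\label{lem:moments}
Let $n\ge CLH_\pi^2/\tau_l^2$, $\varepsilon=\sqrt{L/n}$ and $s=\sqrt{\tau_l/8}$. On the intersection of six events that each hold w.h.p., for all $\nu$ and all $\alpha\ne\beta$,
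\begin{equation}\label{eq:moments}
\sigma_X(F_\nu)\ge s,\qquad \wh K_{\alpha\beta}=F_\alpha F_\beta^\top+\Oh(\varepsilon),\qquad
\wh K_{123}=\sum_iw_i\,\mu'_{1,i}\otimes\mu_{2,i}\otimes\mu_{3,i}+\Oh(\varepsilon).
\end{equation}
\end{lemma}

\begin{proof}
The error in $\wh K_{123}$ is the average over the samples of
\[
v_{1,t}\otimes\big(v_{2,t}\otimes v_{3,t}-\mu_{2,x_t}\otimes\mu_{3,x_t}\big).
\]
For $t\ge2$, given the earlier steps, $x_t$ and $a_t=l$, the last two views are independent with means $\mu_{2,x_t}$ and $\mu_{3,x_t}$. So Lemma~\ref{lem:conc} applies with $f=0$, and hence with $B=1$. The three pairs of views are treated in the same way, omitting one factor.

Next apply Lemma~\ref{lem:conc} to $v_{1,t}\mathbf e_{x_t}^\top-V_1\Omega$ and to $\mathbf e_{x_t}-\omega^{(l)}$, where $\mathbf e_i$ is the $i$th basis vector. Now $B\le3H_\pi$. By the choice of $n$, the average $U$ of $v_{1,t}\mathbf e_{x_t}^\top$ is within $\tau_l/2$ of $V_1\Omega$, and $w$ is within $\tau_l/2$ of $\omega^{(l)}$. Since $\tau_l\le\omega^{(l)}_{\min}$, we get $w_i/\omega^{(l)}(i)\in[1/2,2]$ and $\sigma_X(U\Omega^{-1/2})\ge\sqrt{\tau_l}/2$. The bound on $\sigma_X(F_\nu)$ follows, because $F_1=U\diag(w)^{-1/2}$ and $F_\nu=V_\nu\diag(w)^{1/2}$ for $\nu=2,3$.
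\end{proof}

\section{Whitening and Symmetrization Bound}\label{app:white}

\begin{proposition}[{\citealp[Thm.~5.1]{aghkt}}]\label{prop:power}
Let $q_1,\dots,q_X$ be an orthonormal basis of $\mathbb R^X$, let $\varphi_i>0$, and let $\delta_0\in(0,1)$. Suppose that a symmetric tensor is within $\epsilon\le c\min_i\varphi_i/X$ of $\sum_i\varphi_iq_i^{\otimes3}$ in operator norm. With sufficiently many restarts and iterations, the robust tensor power method returns, with probability $1-\delta_0$, pairs that after a permutation satisfy $|\wh\varphi_i-\varphi_i|\le5\epsilon$ and $\|\wh q_i-q_i\|\le8\epsilon/\varphi_i$.
\end{proposition}

The estimator runs the method with $\delta_0=\delta/(20N^3)$.

\begin{lemma}\label{lem:white}
Suppose that Eq.~\eqref{eq:moments} holds and $\varepsilon\le cs^3/X$. Then w.h.p., after a permutation of the states, $\wh\mu_{\nu,i}=\mu_{\nu,i}+\Oh(\varepsilon/s^3)$ for $\nu=2,3$ and all $i$.
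\end{lemma}

\begin{proof}
Put $\xi=\varepsilon/s^2$, and note that $s\le\|F_3\mathbf e_i\|\le\sqrt{w_i}\le1$. Call a matrix $G$ \emph{$\gamma$-bounded} if $G=\Oh(1/s)$ and $GF_\gamma=\Oh(1)$.

\paragraph{Step 1 (change of view).}
Let $(\alpha,\beta,\gamma)$ be an ordering of $(1,2,3)$, and let $S=\wh K_{\gamma\beta}\wh K_{\alpha\beta}^\dagger$. We claim that every $\gamma$-bounded $G$ satisfies
\begin{equation}\label{eq:key}
GS=\Oh(1/s),\qquad GSF_\alpha=GF_\gamma+\Oh(\xi).
\end{equation}
Let $K=F_\alpha F_\beta^\top$, and let $\wt K=K+E$ be the rank-$X$ approximation of $\wh K_{\alpha\beta}$. Then $E=\Oh(\varepsilon)$ and $\sigma_X(K)\ge s^2$, so $\wt K^\dagger=\Oh(1/s^2)$. Substituting $K=\wt K-E$ gives
\[
K\wt K^\dagger=\Oh(1),\qquad \wt K^\dagger K=\Oh(1),\qquad K\wt K^\dagger K=K+\Oh(\varepsilon).
\]
Cancel the outer factors $F_\alpha$ and $F_\beta^\top$ with their pseudo-inverses, which have norm at most $1/s$:
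\[
F_\beta^\top\wt K^\dagger=\Oh(1/s),\qquad \wt K^\dagger F_\alpha=\Oh(1/s),\qquad F_\beta^\top\wt K^\dagger F_\alpha=I+\Oh(\xi).
\]
Since $GS=(GF_\gamma)F_\beta^\top\wt K^\dagger+\Oh(\varepsilon/s)\wt K^\dagger$, the claim follows. Applying it to $S_1$ and $S_2$, we find that all $3$-bounded $G,G'$ satisfy
\begin{equation}\label{eq:m2}
G\wh M_2G'^\top=(GF_3)(G'F_3)^\top+\Oh(\xi).
\end{equation}

\paragraph{Step 2 (whitening).}
Let $G_0=(F_3F_3^\top+s^2I)^{-1/2}$. Since $GG_0^{-2}G^\top=(GF_3)(GF_3)^\top+s^2GG^\top$, a matrix $G$ is $3$-bounded exactly when $GG_0^{-1}=\Oh(1)$. Eq.~\eqref{eq:m2} with $G=G'=G_0$ gives
\[
\wh M_2\succeq F_3F_3^\top-C\xi\,(F_3F_3^\top+s^2I)\succeq\tfrac12F_3F_3^\top-\tfrac14s^2I .
\]
So the top $X$ eigenvalues of $\wh M_2$ are at least $s^2/4$, and $\|W\|\le2/s$. Multiplying the display by $W$ and $W^\top$, and using $W\wh M_2W^\top=I$, gives $\|WF_3\|\le2$. Thus $W$ is $3$-bounded. By Eq.~\eqref{eq:m2}, $(WF_3)(WF_3)^\top=I+\Oh(\xi)$. Hence $WF_3=Q+\Oh(\xi)$ for an orthogonal matrix $Q$.

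\paragraph{Step 3 (decomposition).}
By Eq.~\eqref{eq:key} and Step 2, $WS_\nu=\Oh(1/s)$ and $WS_\nu F_\nu=Q+\Oh(\xi)$ for all three views. Eq.~\eqref{eq:moments} says that $\wh K_{123}=(F_1\otimes F_2\otimes F_3)\Delta+\Oh(\varepsilon)$, where $\Delta=\sum_iw_i^{-1/2}\mathbf e_i^{\otimes3}$ has operator norm at most $1/s$. Therefore
\[
(WS_1\otimes WS_2\otimes WS_3)\wh K_{123}=\sum_iw_i^{-1/2}(Q\mathbf e_i)^{\otimes3}+\Oh(\xi/s),
\]
and symmetrizing does not increase the error. As $w_i^{-1/2}\ge1$ and $\xi/s\le c/X$, Prop.~\ref{prop:power} applies. It gives $\wh\varphi_i\wh q_i=w_i^{-1/2}Q\mathbf e_i+\Oh(\xi/s)$, a vector of norm $\lesssim1/s$.

\paragraph{Step 4 (de-whitening).}
We have $W^\dagger=\wh M_2W^\top$, so Eq.~\eqref{eq:m2} gives $G_0W^\dagger=G_0F_3Q^\top+\Oh(\xi)$. Together with Step 3 and $\mu_{3,i}=w_i^{-1/2}F_3\mathbf e_i$, this yields $G_0(\wh\mu_{3,i}-\mu_{3,i})=\Oh(\xi/s)$. Consequently
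\[
G(\wh\mu_{3,i}-\mu_{3,i})=\Oh(\xi/s)\qquad\text{for every $3$-bounded }G .
\]
The choice $G=I$ settles the third view. For the second, let $S=\wh K_{21}\wh K_{31}^\dagger$. Eq.~\eqref{eq:key} with $G=I$ gives $S=\Oh(1/s)$ and $SF_3=F_2+\Oh(\xi)$. So $S$ is $3$-bounded, and
\[
\wh\mu_{2,i}=S\wh\mu_{3,i}=S\mu_{3,i}+\Oh(\xi/s)=\mu_{2,i}+\Oh(\xi/s).\qedhere
\]
\end{proof}

\section{Proof of Prop.~\ref{prop:counter}}\label{app:counter}

Here $X\to\infty$ through odd values, and implied constants may depend on $C_O,C_R,C_T,C_1$.

\paragraph{Step 1 (the POMDP).}
The states are $0,\dots,X-1$. Action $a\in\{-1,+1\}$ moves $x$ to $x+a$ modulo $X$. The reward is $x/X$, plus $1/2$ if $a=+1$. Let $Y=X$ and $O=(1-\zeta)\mathbf 1\mathbf 1^\top/X+\zeta I$, with $\zeta=X^{-2}$. Asm.~\ref{a:1}--\ref{a:3} hold.

For $\pi\in\calP$, let $q\in[1/4,3/4]$ be the average of $\pi(+1|y)$ over $y$. In every state, $+1$ is played with probability $q+\Oh(\zeta)$. By the Markov chain tree theorem \citep{tree}, the stationary probabilities are proportional to homogeneous polynomials of degree $X-1$ in the transition probabilities, with nonnegative coefficients. Comparison with the walk of constant bias gives $\omega_\pi(x)=(1+\Oh(X\zeta))/X$. Hence
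\[
\eta(\pi;M)=\tfrac12+\tfrac q2+o(1),\qquad \eta^+=\tfrac78+o(1),\qquad \omega^{(l)}(x)\asymp1/X .
\]
If $q\ge5/8$, the walk has drift at least $1/5$ and reaches any state in expected time at most $5X$. For such policies, optional stopping in Eq.~\eqref{eq:poisson} with $f=r_\pi$ gives $\spn(h)\lesssim X$. Each action has probability at least $1/4$ at each visit, so also $D\lesssim X$ and $H\lesssim X^2$.

Given the action, the reward identifies the state. So in each of $V_1$ and $V_2$ the columns have disjoint supports, with nonzero entries $\asymp1/X$, and all singular values are $\asymp X^{-1/2}$. The matrix $V_3$ is $O$ with its columns permuted. Thus $\tau_l\asymp\zeta^2/X$ and $\sigma_l\asymp\zeta X^{-3/2}$. It follows that $\lambda_l\asymp\wb\lambda$ for all policies and actions.

\paragraph{Step 2 (the confidence sets).}
Choose $N$ so that $\sqrt{YRL/N}/\wb\lambda\asymp X^{-11/4}$. The right side of Eq.~\eqref{eq:ala} is then $\lesssim NX^{-1/4}$. Thm.~\ref{thm:est} and Eqs.~\eqref{eq:counts} and~\eqref{eq:fluct} do not depend on the radii, and they hold together with probability at least $3/4$. We work on that event.

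Here $\kappa n_0\lesssim X^4YRL/\wb\lambda^2=o(N)$. So every episode that meets the second half of the run has $N_k(l)\asymp N$ for both actions, and satisfies Eq.~\eqref{eq:burn}. Its radii are $\B_T^{(l)}\asymp X^{-7/4}$ and $\B_O^{(l)},\B_R^{(l)}\asymp X^{-11/4}$. Its estimation errors are $o(X^{-11/4})$, by Thm.~\ref{thm:est} and $\sigma_l\le1/X$.

\paragraph{Step 3 (the optimistic policy).}
Modify $M$ so that each transition is replaced, with probability $X^{-15/8}$, by a jump to $\lfloor3X/4\rfloor$. This model lies in $\M_k$. Under the uniform policy, its stationary state is $\lfloor3X/4\rfloor$ plus a centered displacement of variance at most $X^{15/8}=o(X^2)$, modulo $X$. The optimistic value is therefore at least $\frac34+\frac14-o(1)$.

On the other hand, every model in $\M_k$ is within $\ell_1$ distance $d\lesssim X^{-5/4}$ of $M$. By Eq.~\eqref{eq:sim}, a policy with $q\ge5/8$ has value at most $\frac78+o(1)$ in all of them. So $\pi_k$ has $q<5/8$, and $\eta^+-\eta(\pi_k;M)\ge\frac1{16}-o(1)$ throughout the second half of the run. This gap is nonnegative in the first half, and the right side of Eq.~\eqref{eq:fluct} is $o(N)$. Hence $\mathrm{Reg}_N\ge N/32-o(N)$, which exceeds the right side of Eq.~\eqref{eq:ala} for large $X$. \qed

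\end{document}
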